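\documentclass[journal,9pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{R}{Remark}
\newtheorem{T}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Asmp}{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}
\title{A Short Convergence Proof for Distributed Subgradient Optimization with General Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Wang and Ren that the distributed subgradient algorithm reaches consensus and optimality with step sizes that are only positive, vanishing and non-summable. One argument covers unconstrained problems and non-identical constraints, and the constraint sets may be unbounded. No consensus result is used, and no products of stochastic matrices appear. The idea is to expand the squared distance to a minimizer around each agent's new estimate. Over a window of bounded length, this gives a decrease that is quadratic in the spread of the estimates and absorbs the errors caused by disagreement. The conclusion is that all agents approach a common sequence of minimizers, so that they converge to the minimizer when it is unique. The original statement also asserts a single limit when there are several minimizers. A planar example shows that this assertion is false, with or without constraints.
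\end{abstract}

\section{Introduction}
\label{sec:intr}
In many networked systems, a group of agents must agree on a decision that minimizes a sum of private costs under private constraints, while each agent hears only from its neighbors. The basic method for this task is the distributed subgradient algorithm. Each agent averages the estimates it receives, moves against a subgradient of its own cost, and projects onto its own constraint set.

The unconstrained algorithm is due to \cite{NedicUnconstr}. Projections are added in \cite{NedicConstr}, for a common constraint set or a complete graph. Non-identical constraints on switching graphs are treated in \cite{Lobel,LinRenSong}. The exact convergence results in this line of work use square summable step sizes. Wang and Ren \cite{WangRen} drop square summability, in one theorem for the unconstrained problem and another for non-identical compact constraints. Ref. \cite{LiuQiuXie} drops it for a common constraint set and also derives rates.

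The proofs known to us have two stages. The first bounds the disagreement among the agents through the geometric mixing of products of stochastic matrices. With non-identical constraints, it must also show that the projection errors vanish \cite{Lobel}. The second stage uses this bound to prove optimality. Ref. \cite{WangRen} quotes the first stage as a lemma and carries out the second twice. Later analyses such as \cite{LiChen,WuYin} also begin with a separate disagreement bound.

In this paper, we give a proof with a single stage. It is simpler in four respects. First, consensus comes out of the proof together with optimality, so mixing estimates and the analysis of projection errors are not needed. Second, there is no auxiliary averaged sequence and no projection onto the intersection of the constraints. Third, there is no passage from a sub-sequence to the whole sequence. Fourth, the unconstrained and constrained cases are not separated.

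One correction to the statement is unavoidable. Theorems 1 and 2 of \cite{WangRen} say that the estimates converge to a common minimizer. We prove that there are minimizers $z(k)$ with $x_i(k)-z(k)\to0$ for every agent $i$. This is equivalent to consensus together with convergence to the optimal set, and it gives the literal statement when the minimizer is unique. We do not prove that $z(k)$ can be taken constant in general, because that is false, as Theorem \ref{Thm:example} shows.

The proof combines an energy inequality over a window of time with a penalty inequality, and its ingredients have known ancestors. The decrease of a sum of squares over a connectivity window is used for averaging in \cite{NedicQuant}, and a weighted sum of squares is used for projected consensus in \cite{NedicLiu}. Expanding around the new iterate is the three-point device of proximal methods \cite{ChenTeboulle}. The view of disagreement as a penalty appears, for example, in \cite{YuanLingYin}. The closing step, in which a sequence decreases until it is trapped below a given level, is classical for the centralized method \cite{Shor}. Versions of it are used in \cite{WangRen} and, for methods that alternate optimality and feasibility steps, in \cite{YamadaOgura,HelouDePierro}. Our contribution is to combine these devices through one quantity, the diameter of all estimates in a window, so that the consensus stage disappears.

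\paragraph{Notations}
The Euclidean norm on $\mathbb{R}^m$ is $\|\cdot\|$, and $a^T$ is the transpose of $a$. For a nonempty closed convex set $C$, $P_C(x)$ is the point of $C$ nearest to $x$, and $d(x,C)=\|x-P_C(x)\|$. A bold letter $\bx=(x_1,\dots,x_n)$ denotes a list of $n$ vectors in $\mathbb{R}^m$. Time indices are nonnegative integers.

\section{Preliminaries}
\label{sec:prel}
This section collects the few standard facts that we need.

\subsection{Graph Theory}
Let $V=\{1,\dots,n\}$. A nonnegative $n\times n$ matrix $A=(a_{ij})$ is the adjacency matrix of the directed graph on $V$ that has an edge from $j$ to $i$ exactly when $a_{ij}>0$. As in \cite{WangRen}, all adjacency matrices have row sums equal to one, and every vertex has a self-loop, i.e., $a_{ii}>0$. A graph is strongly connected if each vertex can be reached from every other along directed edges. The union of several graphs on $V$ contains the edges of all of them.

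\subsection{Convex Optimization}
A subgradient of a convex function $h$ at $x$ is a vector $g$ with
\begin{equation}\label{m:subg}
h(y)\geq h(x)+g^T(y-x)
\end{equation}
for all $y$ in the domain of $h$. These vectors form the set $\partial h(x)$. If $h$ is finite on $\mathbb{R}^m$, then it is continuous, it has subgradients everywhere, and they are bounded on bounded sets \cite[Thms. 10.1, 23.4, 24.7]{Rockafellar}.

\begin{Lm}\label{lm:proj}
If $C$ is closed and convex and $z\in C$, then $(x-P_C(x))^T(P_C(x)-z)\geq0$ for all $x\in\mathbb{R}^m$.
\end{Lm}
Indeed, the squared distance to $x$ has a nonnegative derivative at $P_C(x)$ in the direction of $z$.

\section{Problem Statement}
\label{sec:prob}
Agent $i\in V$ holds a function $f_i$ and a set $X_i\subseteq\mathbb{R}^m$. Together the agents solve
\begin{equation}\label{m:opt}
\text{minimize}\;\; f(x)=\sum_{i=1}^n q_if_i(x)\quad
\text{subject to}\;\; x\in X=\bigcap_{i=1}^n X_i .
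\end{equation}
At time $k$ they communicate over a graph $\mathcal{G}(k)$ with adjacency matrix $A(k)$. From arbitrary initial estimates $x_i(0)$, they run
\begin{equation}\label{m:alg}
\begin{split}
v_i(k)&=\sum_{j=1}^n a_{ij}(k)x_j(k),\qquad g_i(k)\in\partial f_i(v_i(k)),\\
x_i(k+1)&=P_{X_i}\bigl(v_i(k)-\alpha(k)g_i(k)\bigr).
\end{split}
\end{equation}

The assumptions are numbered as in \cite{WangRen}. The first three concern the network.

\begin{Asmp}\label{connect}
There are an integer $B$ and times $k_0<k_1<\cdots$ with $k_{p+1}-k_p\leq B$ such that, for each $p$, the graphs $\mathcal{G}(k)$ with $k_p\leq k<k_{p+1}$ have a strongly connected union.
\end{Asmp}

\begin{Asmp}\label{stochastic}
The weights $q_i$ are positive, sum to one, and satisfy $\sum_i q_ia_{ij}(k)=q_j$ for all $j$ and $k$.
\end{Asmp}
Such weights exist for balanced graphs, where $q_i=1/n$, and for any fixed adjacency matrix with a strongly connected graph.

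\begin{Asmp}\label{nondegenerate}
Every nonzero entry of every $A(k)$ is at least a constant $\eta>0$.
\end{Asmp}

The remaining assumptions concern the problem and the steps.

\begin{Asmp}\label{optset}
The set $X^\star$ of minimizers of (\ref{m:opt}) is nonempty and bounded. The optimal value is denoted by $f^\star$.
\end{Asmp}

\begin{Asmp}\label{convex}
Each $f_i$ is convex, and it is finite and continuous on $X_i$.
\end{Asmp}

\begin{Asmp}\label{constr}
Each $X_i$ is closed and convex.
\end{Asmp}
This is weaker than its counterpart in \cite{WangRen}, which requires $X_i$ to be compact unless $X_i=\mathbb{R}^m$.

\begin{Asmp}\label{bound}
The subgradients of each $f_i$ at the points of $X_i$ exist and have norm at most a constant $G$. The same holds for the subgradients $g_i(k)$ in (\ref{m:alg}).
\end{Asmp}
Ref. \cite{WangRen} writes the bound only on $X_i$, but both of its proofs apply it to $g_i(k)$, so we state this explicitly. For functions finite on $\mathbb{R}^m$ and the sets allowed in \cite{WangRen}, the second sentence follows from the first after enlarging $G$. This is trivial if all $X_i=\mathbb{R}^m$. If all $X_i$ are compact, it holds because the $v_i(k)$ are bounded. Remark \ref{rm:mixed} covers a mixture of the two kinds of sets.

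\begin{Asmp}\label{step}
$\alpha(k)>0$, $\alpha(k)\to0$ and $\sum_k\alpha(k)=\infty$.
\end{Asmp}

\section{Main Results}
\label{sec:main}
In this section, we prove two inequalities, deduce the convergence theorem from them, and then show that a single limit need not exist. On $\bX=X_1\times\cdots\times X_n$, define the cost gap, the disagreement and the squared distance to optimal agreement by
\begin{gather*}
F(\bx)=\sum_i q_if_i(x_i)-f^\star,\qquad
D(\bx)=\max_{i,j}\|x_i-x_j\|,\\
W(\bx)=\min_{z\in X^\star}\sum_i q_i\|x_i-z\|^2 .
\end{gather*}
The set $X^\star$ is compact, so the minimum is attained and $W$ has bounded sublevel sets. All three functions are continuous, and $F$ and $D$ are convex.

The gap $F$ can be negative when the agents disagree. The first lemma says that a multiple of $D$ makes up for this away from the optimum.

\begin{Lm}\label{lm:penalty}
For every $\epsilon>0$ there is $\lambda>0$ such that $F(\bx)+\lambda D(\bx)\geq1/\lambda$ for all $\bx\in\bX$ with $W(\bx)\geq\epsilon$.
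\end{Lm}
\begin{IEEEproof}
The set $C=\{\bx\in\bX:W(\bx)=\epsilon\}$ is compact. If $\bx\in C$ and $D(\bx)=0$, then all $x_i$ equal one point of $X\setminus X^\star$, so $F(\bx)>0$. Hence the relatively open sets $\{F+\lambda D>1/\lambda\}$, $\lambda>0$, cover $C$. They increase with $\lambda$, so one of them contains $C$. Fix that $\lambda$ and put $H=F+\lambda D$.

Now let $W(\bx)\geq\epsilon$, and take $\bz=(z,\dots,z)$ with $z\in X^\star$. As $W(\bz)=0$, we have $\theta\bx+(1-\theta)\bz\in C$ for some $\theta\in(0,1]$. Since $H$ is convex and $H(\bz)=0$, it follows that $\theta H(\bx)>1/\lambda$, and so $H(\bx)>1/\lambda$.
\end{IEEEproof}

The second lemma follows the algorithm for $N=2B$ steps. Note that $\bx(k)\in\bX$ for $k\geq1$. Write $W_k=W(\bx(k))$, and put
\[
\beta_k=\sum_{t=k}^{k+N-1}\alpha(t),\qquad
c=\frac{\eta\min_i q_i}{n^2(N+1)^2}.
\]

\begin{Lm}\label{lm:window}
Let $k>k_0$, and let $\rho$ be the diameter of the set $\{x_i(t):i\in V,\;k\leq t\leq k+N\}$. Then
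\[
W_{k+N}\leq W_k-c\rho^2-2\beta_k\bigl(F(\bx(k+N))-2G\rho\bigr).
\]
\end{Lm}
\begin{IEEEproof}
For $z\in X^\star$, let $S(t)=\sum_i q_i\|x_i(t)-z\|^2$ and
\[
e_i(t)=(v_i(t)-x_i(t+1))^T(x_i(t+1)-z).
\]
Expand the squared distance around the new estimate:
\begin{align*}
\|x_j(t)-z\|^2={}&\|x_i(t+1)-z\|^2+\|x_j(t)-x_i(t+1)\|^2\\
&+2(x_j(t)-x_i(t+1))^T(x_i(t+1)-z).
\end{align*}
Multiply by $q_ia_{ij}(t)$ and sum over $i$, $j$ and $k\leq t<k+N$. By Assumption \ref{stochastic} and the unit row sums,
\begin{equation}\label{m:identity}
\begin{split}
S(k)-S(k+N)={}&\sum_{t,i,j}q_ia_{ij}(t)\|x_j(t)-x_i(t+1)\|^2\\
&+2\sum_{t,i}q_ie_i(t).
\end{split}
\end{equation}

The first sum is at least $c\rho^2$. To see this, form an undirected graph on the $n(N+1)$ pairs $(i,t)$, $k\leq t\leq k+N$, by linking $(j,t)$ to $(i,t+1)$ when $a_{ij}(t)>0$. The self-loops connect all pairs that belong to the same agent. The interval $[k,k+N)$ contains some $[k_p,k_{p+1})$, so the whole graph is connected by Assumption \ref{connect}. A simple path between two estimates at distance $\rho$ has a link with $\|x_j(t)-x_i(t+1)\|\geq\rho/(n(N+1))$. By Assumption \ref{nondegenerate}, this link alone contributes at least $c\rho^2$.

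For the second sum, note that $v_i(t)$ is a convex combination of estimates in the window, so it lies within $\rho$ of every estimate in the window. Apply Lemma \ref{lm:proj}, then (\ref{m:subg}) at $v_i(t)$, and then (\ref{m:subg}) at $x_i(k+N)$. With Assumption \ref{bound}, this gives
\begin{align*}
e_i(t)/\alpha(t)&\geq g_i(t)^T(x_i(t+1)-z)\\
&\geq f_i(v_i(t))-f_i(z)-G\rho\\
&\geq f_i(x_i(k+N))-f_i(z)-2G\rho .
\end{align*}
Thus $\sum_{t,i}q_ie_i(t)\geq\beta_k(F(\bx(k+N))-2G\rho)$. Finally, choose $z$ with $S(k)=W_k$ and use $W_{k+N}\leq S(k+N)$.
\end{IEEEproof}

\subsection{Unconstrained and Constrained Cases}
Both cases are contained in the following statement.

\begin{T}\label{Thm:opt}
Under Assumptions \ref{connect}--\ref{step}, there are points $z(k)\in X^\star$ such that the estimates generated by (\ref{m:alg}) satisfy
\[
\lim_{k\to\infty}\|x_i(k)-z(k)\|=0\quad\text{for all }i\in V.
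\]
In particular, $\|x_i(k)-x_j(k)\|\to0$ and $d(x_i(k),X^\star)\to0$ for all $i,j\in V$, and $\sum_i q_if_i(x_i(k))\to f^\star$. If (\ref{m:opt}) has a unique minimizer, then every $x_i(k)$ converges to it.
\end{T}
\begin{IEEEproof}
Fix $\epsilon>0$ and take $\lambda$ from Lemma \ref{lm:penalty}. Suppose that $k>k_0$ and $W_{k+N}\geq\epsilon$, and let $\rho$ be as in Lemma \ref{lm:window}. Since $D(\bx(k+N))\leq\rho$, we have $F(\bx(k+N))\geq1/\lambda-\lambda\rho$. Lemma \ref{lm:window} and maximization over $\rho$ give
\begin{equation}\label{m:descent}
\begin{split}
W_{k+N}-W_k&\leq-c\rho^2+2\beta_k(\lambda+2G)\rho-2\beta_k/\lambda\\
&\leq(\lambda+2G)^2\beta_k^2/c-2\beta_k/\lambda .
\end{split}
\end{equation}
As $\beta_k\to0$, we conclude that for all large $k$,
\[
W_{k+N}\leq\max\{\epsilon,\;W_k-\beta_k/\lambda\}.
\]
The $\beta_k$ have infinite sum over each residue class modulo $N$, and $W_k\geq0$. Along each class, $W_k$ therefore eventually falls to $\epsilon$ or below and stays there. As $\epsilon$ is arbitrary, $W_k\to0$.

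Let $z(k)$ attain the minimum in $W_k$. Then $\|x_i(k)-z(k)\|^2\leq W_k/q_i\to0$. The other claims follow, since $f_i$ is $G$-Lipschitz on $X_i$ by (\ref{m:subg}).
\end{IEEEproof}

\begin{R}\label{rm:mixed}
We complete the comment after Assumption \ref{bound}. Let the $f_i$ be finite on $\mathbb{R}^m$, let each $X_i$ be compact or $\mathbb{R}^m$, with at least one compact, and assume the bound $G$ only on the $X_i$. Fix $z\in X^\star$ and $R$ such that the compact sets lie within $R$ of $z$. All estimates in a window then lie within $R+\rho$ of $z$. We have $|e_i(t)|\leq R\rho$ if $X_i$ is compact, and $|e_i(t)|\leq\alpha(t)G(R+\rho)$ if $X_i=\mathbb{R}^m$. So (\ref{m:identity}) and the bound on its first sum give $S(k+N)\leq S(k)-c\rho^2+M(1+\rho)$ for a constant $M$. Hence $S(k+N)\leq S(k)$ when $\rho$ exceeds a constant $\rho_0$, and $S(k+N)\leq(R+\rho_0)^2$ otherwise. The estimates are thus bounded, and so are the $g_i(k)$.
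\end{R}

\begin{R}
Ref. \cite{WangRen} also considers compact sets $X_i$ with agent-dependent steps $\alpha(k)(1+\delta_i(k))$, where $\delta_i(k)\to0$. This lowers the bound on $e_i(t)$ by at most $\alpha(t)|\delta_i(t)|G\operatorname{diam}X_i$. It adds $o(\beta_k)$ to (\ref{m:descent}), and the rest of the proof is unchanged.
\end{R}

\subsection{Case of Multiple Minimizers}
We now show that $z(k)$ cannot in general be replaced by a fixed point. This part is not used in the proof of Theorem \ref{Thm:opt}. In the example, the estimates jump across a segment of minimizers, and each jump moves them slightly along it. The step sizes steer this drift back and forth.

\begin{T}\label{Thm:example}
Take any $n$ and any graph sequence satisfying Assumptions \ref{connect}--\ref{nondegenerate}. Let all $X_i=\mathbb{R}^2$, or let all $X_i=[-2,2]^2$. There are functions $f_i$, step sizes and initial estimates satisfying Assumptions \ref{optset}--\ref{step} for which none of the sequences $\{x_i(k)\}$ converges. Moreover, $f_i$ is differentiable at every $v_i(k)$, so no choice of subgradient is involved.
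\end{T}
\begin{IEEEproof}
Let $L$ be the ray $\{-1\}\times(-\infty,0]$. For $x=(u,w)$, put
\[
f(x)=|w|+d(x,L)+d(x,-L).
\]
This function is convex and $3$-Lipschitz. It satisfies $f(x)\geq|w|+|1+u|+|1-u|$, with equality when $w=0$, so its set of minimizers is $[-1,1]\times\{0\}$. Give all agents the function $f_i=f$ and the same initial estimate. While the estimates stay in $[-2,2]^2$, they all follow $x(k+1)=x(k)-\alpha(k)\nabla f(x(k))$, provided that these gradients exist.

We first compute one step from $x=(u,\sigma b)$, where $\sigma=\pm1$, $|u|\leq1/2$ and $0<b\leq1/4$. Put $s=1+\sigma u$ and $r=\sqrt{s^2+b^2}$. Near this point $f=b+r+2-s$, so
\[
\nabla f(x)=\frac{\sigma}{r}\,(s-r,\;r+b).
\]
For any $b'>0$, the step size $\alpha=(b+b')r/(r+b)$ leads to the point $(u+\sigma\Delta,-\sigma b')$, where
\[
\Delta=\frac{(b+b')(r-s)}{r+b}=\frac{(b+b')b^2}{(r+s)(r+b)}.
\]
Since $1/2\leq s\leq3/2$ and $s\leq r\leq2$, the last denominator lies in $[1/2,8]$. Hence
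\begin{equation}\label{m:drift}
b^3/8\leq\Delta\leq2(b+b')b^2 .
\end{equation}

Next we use such steps to build $x(k)=(u_k,(-1)^kb_k)$. Let $h_k=\frac14(k+1)^{-1/3}$. We will have either $b_k=h_k$, and then call step $k$ long, or $b_k=h_k^2$, and then call it short. Step $k$ gives $u_{k+1}=u_k+(-1)^k\Delta_k$. As long as $|u_k|\leq1/2$, (\ref{m:drift}) shows that a long step has
\[
h_k^3/8\leq\Delta_k\leq4h_k^3\leq1/16,
\]
while all short steps together move $u$ by at most $\sum_k4h_k^5<1/16$.

Start with $u_0=0$, $b_0=h_0^2$ and a direction $\tau_0=1$. For $k\geq1$, put $\tau_k=-\tau_{k-1}$ if $\tau_{k-1}u_k\geq1/4$, and $\tau_k=\tau_{k-1}$ otherwise. Thus $\tau_ku_k<1/4$ for all $k$. Make step $k+1$ long exactly when $(-1)^{k+1}=\tau_k$. This fixes $b_{k+1}$, and hence $\alpha(k)$ and $u_{k+1}$.

If step $k+1$ is long and has direction $\sigma$, then $\sigma u_k<1/4$, so it ends at $\sigma u_{k+2}<1/4+2/16=3/8$. Every other increase of $\sigma u$ comes from a short step. By induction, $|u_k|<3/8+1/16<1/2$ for all $k$, so the construction continues forever inside $[-2,2]^2$.

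Suppose that $\tau_k$ is eventually equal to a constant $\tau$. From then on, every second step is long with direction $\tau$, and the others are short. The sum of $h_k^3$ over every second $k$ diverges, so $\tau u_k\to\infty$, a contradiction. Hence $\tau_k$ changes sign infinitely often. Each of $u_k\geq1/4$ and $u_k\leq-1/4$ therefore holds infinitely often, and $x(k)$ does not converge.

Finally, $0<\alpha(k)\leq2h_k\to0$. Also $\sum_k\alpha(k)=\infty$, since otherwise the bound $\|x(k+1)-x(k)\|\leq3\alpha(k)$ would make $x(k)$ converge.
\end{IEEEproof}

\begin{R}
The single limit enters \cite{WangRen} at the end of each proof. The unconstrained proof treats convergence of the distance to $X^\star$ as convergence to a point of $X^\star$. The constrained proof deduces that a bounded sequence converges from an inequality of the form $S(k+1)\leq S(k)+o(1)$, which does not exclude slow oscillation.
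\end{R}

\section{Conclusions}
\label{sec:conclu}
A window inequality and a penalty inequality suffice to prove consensus and optimality of the distributed subgradient algorithm with positive, vanishing and non-summable step sizes. The argument applies to arbitrary closed convex local constraints and to jointly strongly connected graphs with a common positive left eigenvector. The estimates converge to the minimizer when it is unique. Otherwise they approach the optimal set together, but they may keep moving along it.

\end{document}
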